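# Threshold Graphs Separate Aggregate-Combine-Readout GNNs from Logic C²

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauke and Wałęga (2025) answered a question of Barceló et al. (2020) by proving that aggregate-combine-readout graph neural networks express first-order node classifiers outside the logic C², over directed as well as undirected graphs. We give a short, self-contained proof of their theorem. One classifier serves both settings, and over undirected graphs it says that the input is a threshold graph. A two-layer network decides it by testing one equation between node degrees. The pigeonhole principle shows that every candidate C² formula overlooks the deletion of some edge that destroys the property. The proof needs no gadgets, node labels, games, or Weisfeiler–Leman algorithm.

## 1 Introduction

Graph neural networks (GNNs) classify the nodes of a graph by passing messages along its edges. One way to measure their power is to ask which classifiers of first-order logic (FO) they express; see Kuusisto and Lutz (2026) for a survey. Barceló et al. (2020) proved two results of this kind for undirected graphs:

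1. an FO classifier is expressible by an aggregate-combine GNN if and only if it is definable in graded modal logic;
2. every classifier of C², the two-variable logic with counting, is expressible by an aggregate-combine-readout GNN (ACR-GNN).

They asked whether, conversely, every FO classifier expressible by an ACR-GNN is definable in C².

**The Known Proofs** Hauke and Wałęga (2025) gave a negative answer. Their directed counterexample is the class of strict linear orders. For undirected graphs they encode each edge of an order by a labelled path, and verify FO definability and GNN expressibility for this encoding. Inexpressibility in C² rests on a normal form, a characterisation by a bounded Weisfeiler–Leman (WL) algorithm, and a round-by-round analysis of that algorithm in each setting.

Funk and Kojelis (2026) strengthened the theorem to networks built from sums and ReLU, by characterising linear orders through their numbers of edges and of walks of length two. They also reach undirected graphs through labelled gadgets, which they analyse using bisimulations.

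**Contributions** We reprove the theorem of Hauke and Wałęga in three short steps.

- C² formulas cannot notice changes that affect only large counts (Lemma 1).
- A first-order property, nestedness of neighbourhoods, is equivalent to an equation between degrees (Proposition 3). The property applies directly to undirected graphs, so there is no encoding to verify.
- For each C² formula, some nested graph has an edge whose deletion destroys nestedness and goes unnoticed (Theorem 5). We colour the graph once, by the subformulas of the given formula, and find the edge by the pigeonhole principle. We never need to compute the colours.

The separation obtained in this way holds already for unlabelled graphs and two layers, whereas the original undirected construction has three labels and at least five layers.

Several ideas are borrowed. Changing one edge in the middle of an order-like graph comes from Hauke and Wałęga. Using an extremal count of short walks is in the spirit of Funk and Kojelis. Threshold graphs are due to Chvátal and Hammer (1977), and it is classical that their degrees suffice to recognise them (Hammer, Ibaraki, and Simeone 1981). Lemma 1 is standard reasoning about types in C² (cf. Grädel, Otto, and Rosen 1997), and takes the place of one direction of Theorem 3 of Hauke and Wałęga. Everything needed for the separation is proved below.

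## 2 Preliminaries

We work in the setting of Hauke and Wałęga (2025).

**Graphs** A *graph* $G=(V,E,\lambda)$ has a finite set $V$ of nodes, an edge relation $E\subseteq V\times V$ without loops, and labels $\lambda:V\to\{0,1\}^d$. It is *undirected* if $E$ is symmetric. We write $N^+(v)$ and $N^-(v)$ for the sets of out-neighbours and in-neighbours of $v$, and $d^+(v)$ and $d^-(v)$ for their sizes. In undirected graphs we drop the superscripts. Our results hold for every fixed dimension $d\ge 0$.

**GNN Node Classifiers** An ACR-GNN is a finite sequence of layers followed by a function $\mathsf{cls}$ from vectors to truth values. A layer replaces the vector $\lambda(v)$ at each node $v$ with
$$
\mathsf{comb}\big(\lambda(v),\ \mathsf{agg}^-(\lambda[N^-(v)]),\ \mathsf{agg}^+(\lambda[N^+(v)]),\ \mathsf{read}(\lambda[V])\big),
$$
where $\lambda[S]$ is the multiset of vectors at the nodes of $S$, and the four functions are arbitrary. Over undirected graphs there is a single aggregation, over $N(v)$. A node is accepted if $\mathsf{cls}$ maps its final vector to true.

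**Logical Node Classifiers** A *logical classifier* is an FO formula $\varphi(x)$ over equality, $E$, and unary predicates for the $d$ label bits. Formulas of C² have only the variables $x$ and $y$. They are built from atoms by Boolean connectives and quantifiers $\exists_k$, read as "there are at least $k$". The *counting rank* of a formula is the largest $k$ in its quantifiers, or $0$ if it has none.

## 3 Edge Changes and Bounded Counting

In this section we describe changes of a graph that a given C² formula $\varphi(x)$ cannot notice.

The *colour* of a node $v$ in $G$ is the set of subformulas of $\varphi$ that hold in $G$ when both variables denote $v$. If $\varphi$ has $s$ subformulas, there are at most $2^s$ colours, however large $G$ is. The *link* of a pair $(u,v)$ is the triple of truth values of $u=v$, $E(u,v)$, and $E(v,u)$.

**Lemma 1.** *Let $\varphi(x)$ be a C² formula of counting rank $c$, and let $G$ and $H$ be graphs with the same nodes and labels. In both graphs, give each node the colour it has in $G$. Suppose that for every node $u$, colour $t$, and link $\rho$, the number*
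$$
\big|\{v : v \text{ has colour } t \text{ and } (u,v) \text{ has link } \rho\}\big|
$$
*is the same in $G$ and $H$, or is at least $c$ in both. Then $\varphi$ holds at the same nodes in $G$ and $H$.*

*Proof.* We prove the conclusion for all subformulas of $\varphi$ with at most one free variable, by induction on their length. It holds for atoms, since the labels agree and there are no loops, and Boolean connectives preserve it. Up to swapping the variables, the remaining case is $\exists_k y\,\theta(x,y)$ with $k\le c$.

Fix a node $u$. The formula $\theta$ is a Boolean combination of atoms in both variables and of subformulas with at most one free variable. At a pair $(u,v)$, the former are decided by the link. By the inductive hypothesis, the latter are decided by the colours of $u$ and $v$, in the same way in both graphs.

Hence the number of nodes $v$ satisfying $\theta(u,v)$ is a sum of the displayed numbers, over the same pairs $(t,\rho)$ for $G$ and for $H$. Either the two sums agree term by term, or both are at least $c\ge k$. In both cases $\exists_k y\,\theta(u,y)$ has the same truth value in $G$ and $H$. ∎

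## 4 Logical Expressiveness Over Directed and Undirected Graphs

We now define our classifier, express it in FO and by an ACR-GNN, and show that it is not expressible in C².

**Definition 2.** A graph is *nested* if for all nodes $u$ and $v$, possibly equal, one of the sets $N^+(u)\setminus\{v\}$ and $N^-(v)\setminus\{u\}$ contains the other. The classifier $\varphi_{\mathit{Nest}}(x)$ accepts exactly the nodes of nested graphs.

For undirected graphs this is one of the usual definitions of threshold graphs. Since there are no loops, $\varphi_{\mathit{Nest}}(x)$ is expressed in FO by the conjunction of $x=x$ with
$$
\forall u\,\forall v\,\Big(\forall w\,\big(E(u,w)\wedge w\ne v\to E(w,v)\big)\ \vee\ \forall w\,\big(E(w,v)\wedge w\ne u\to E(u,w)\big)\Big).
$$

To obtain a GNN, we restate nestedness in terms of degrees.

**Proposition 3.** *A graph is nested if and only if*
$$
\sum_{w\in V} d^+(w)\big(1+d^-(w)\big)\;=\;\sum_{(u,v)\in V\times V}\min\big(d^+(u),d^-(v)\big).\tag{1}
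$$

*Proof.* Fix $u$ and $v$, and put $A=N^+(u)\setminus\{v\}$ and $B=N^-(v)\setminus\{u\}$. Let $e=1$ if $(u,v)\in E$, and $e=0$ otherwise. Then
$$
e+|A\cap B|\;\le\; e+\min(|A|,|B|)\;=\;\min\big(d^+(u),d^-(v)\big),
$$
with equality exactly when one of $A$ and $B$ contains the other.

As there are no loops, $e+|A\cap B|$ counts the walks of length one or two from $u$ to $v$. The graph has $\sum_w d^+(w)$ walks of length one and $\sum_w d^-(w)d^+(w)$ walks of length two. Summing the inequality over all pairs therefore gives (1) with $\le$ in place of $=$, and equality holds exactly when it holds for every pair. ∎

**Theorem 4.** *Over directed and over undirected graphs, $\varphi_{\mathit{Nest}}(x)$ is expressible by an ACR-GNN with two layers.*

*Proof.* In the first layer, aggregation returns the size of its multiset, and each node $v$ stores $(d^-(v),d^+(v))$. Both sides of (1) depend only on the multiset of these pairs. The readout of the second layer returns the difference of the two sides, each node stores it, and $\mathsf{cls}$ accepts when it is zero. The network is correct by Proposition 3. ∎

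**Theorem 5.** *The classifier $\varphi_{\mathit{Nest}}(x)$ is not expressible in C² over undirected graphs, and hence not over directed graphs.*

*Proof.* Let $\varphi(x)$ be a C² formula with $s$ subformulas and counting rank $c$, and put $n=(2c+2)\,4^s$. Let $G$ be the undirected graph on the nodes $\pm1,\dots,\pm n$, with all labels zero, in which
$$
\text{distinct nodes } u \text{ and } v \text{ are adjacent}\iff u+v\ge 0 .
$$
If $u\le v$, then $N(u)\setminus\{v\}\subseteq N(v)\setminus\{u\}$, so $G$ is nested.

Assign to each index $i\in\{1,\dots,n\}$ the ordered pair of colours of $-i$ and $i$ in $G$. There are at most $4^s$ such pairs, so some $2c+2$ indices receive the same one. Call the $c$ smallest of them *low* and the $c$ largest *high*, and let $p<q$ be the remaining two. Let $H$ be $G$ with the edge $\{-p,q\}$ deleted. The adjacencies that matter are as follows.

| | low $j$ | $p$ | $q$ | high $j$ |
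|---|:-:|:-:|:-:|:-:|
| $-i$, for low $i$ | | | yes | |
| $-p$ | no | yes | **only in $G$** | yes |
| $-q$ | | no | yes | |
| $-i$, for high $i$ | | | no | |

In $H$, the node $p$ is adjacent to $-p$ but not to $-q$, while $q$ is adjacent to $-q$ but not to $-p$. So $H$ is not nested.

The deletion changes only four of the numbers in Lemma 1. They count the neighbours and the non-neighbours of $-p$ with the colour of $q$, and the neighbours and the non-neighbours of $q$ with the colour of $-p$. By row $-p$ and column $q$ of the table, the low and high indices make all four numbers at least $c$ in both graphs.

By Lemma 1, $\varphi$ holds at the same nodes in $G$ and $H$. But $\varphi_{\mathit{Nest}}$ holds everywhere in $G$ and nowhere in $H$, so $\varphi$ does not express it. ∎

Theorems 4 and 5, together with the FO definition above, give the result of Hauke and Wałęga.

**Corollary 6.** *Over directed and over undirected graphs, some FO node classifier is expressible by an ACR-GNN but not in C². This holds even for unlabelled graphs and networks with two layers.*

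Over undirected graphs, every C² classifier is expressible by an ACR-GNN (Barceló et al. 2020, Theorem 5.1). Corollary 6 says that this inclusion is strict even within FO.

**Remark 7.** In the directed case, Hauke and Wałęga also show that three layers aggregating only over in-neighbours suffice, using strict linear orders. The same method recovers this.

A graph is a strict linear order if and only if its in-degrees are pairwise distinct and increase along every edge. Necessity is clear. Conversely, distinct in-degrees must be $0,\dots,|V|-1$, so the node of in-degree $i$ must receive an edge from each of the $i$ nodes of smaller in-degree. To test the condition, one layer computes in-degrees and a second records whether a node's in-degree exceeds those of its in-neighbours. The readout of a third checks these records and distinctness.

Given a C² formula of counting rank $c$, a long enough order has $2c+3$ nodes of one colour. Let $p<q<r$ be the middle three, and reverse the edge $(p,r)$, which creates a cycle. Before and after the reversal, each of $p$ and $r$ has at least $c$ predecessors and $c$ successors of that colour. By Lemma 1, the formula holds at the same nodes in both graphs, so it does not define strict linear orders.

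## 5 Impact on Infinitary Logics

Let inf-C² be C² with infinite conjunctions and disjunctions. Hauke and Wałęga derive the following purely logical result from their examples, and it follows from ours as well.

**Theorem 8.** *Over directed and over undirected graphs, some property is expressible both in FO and in inf-C², but not in C².*

*Proof.* Let $D$ be a finite multiset of pairs of natural numbers, with multiplicities $D(i,j)$, and write $\exists_{=k}$ for "there are exactly $k$". The C² sentence
$$
\exists_{=|D|}x\,(x=x)\ \wedge\bigwedge_{(i,j)\in D}\exists_{=D(i,j)}x\,\big(\exists_{=i}y\,E(y,x)\wedge\exists_{=j}y\,E(x,y)\big)
$$
says that $D$ is the multiset of pairs $(d^-(v),d^+(v))$. By Proposition 3, the disjunction of these sentences over all $D$ satisfying (1) defines nestedness. Nestedness is expressible in FO, and by Theorem 5 it is not expressible in C². ∎

## 6 Conclusions

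The separation of ACR-GNNs from C² follows from one double count and one application of the pigeonhole principle. It appears as soon as a readout can inspect the degree sequence of an unlabelled graph. Like the original proof, ours uses a readout function chosen for the task, so it does not give the refinement of Funk and Kojelis (2026) to sums and ReLU.

## References

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J. L.; and Silva, J. P. 2020. The Logical Expressiveness of Graph Neural Networks. In *Proc. of ICLR*.

Chvátal, V.; and Hammer, P. L. 1977. Aggregation of Inequalities in Integer Programming. *Annals of Discrete Mathematics*, 1: 145–162.

Funk, M.; and Kojelis, D. 2026. Towards Understanding the Expressive Power of GNNs with Global Readout. arXiv:2604.22870.

Grädel, E.; Otto, M.; and Rosen, E. 1997. Two-Variable Logic with Counting is Decidable. In *Proc. of LICS*.

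Hammer, P. L.; Ibaraki, T.; and Simeone, B. 1981. Threshold Sequences. *SIAM Journal on Algebraic and Discrete Methods*, 2(1): 39–49.

Hauke, S. P.; and Wałęga, P. A. 2025. Aggregate-Combine-Readout GNNs Are More Expressive Than Logic C². arXiv:2508.06091.

Kuusisto, A.; and Lutz, C. 2026. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011.
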